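# How Many Honest Experts Does It Take to Neutralize One Malicious Expert in the Multiplicative Learning System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplicative weight (MW) rule, with a fixed penalty factor and absolute loss, when one malicious expert sits among $K$ independent honest experts of accuracy $\mu$. For $K=1$, Etesami, Kiyavash, Leon and Poor showed that always lying is within a factor $1+O(\sqrt{\ln N/N})$ of the best offline attack over $N$ stages. They asked whether systems with many experts admit a mean-field approximation. We determine the largest extra loss that the malicious expert can cause, up to constant factors and an additive constant, for every $N$ and every large $K$. Let $T=(\ln K)/I$, where $I$ is an explicit relative entropy. The extra loss has order $\sqrt{NT}(1-T/N)_+^3$ offline and $N(1-T/N)_+^2$ online. Hence adding honest experts first *helps* an offline adversary, until his damage is linear in $N$, and neutralizes him only at the sharp threshold $\ln K\sim IN$. The mean-field approximation fails below this threshold. When $K\to\infty$ and $\ln K=o(N)$, the offline extra loss is $(e^{-2}+o(1))\sqrt{2\mu(1-\mu)N\ln K}$, and a binomial quantile policy attains it. We also find the exact online loss rate whenever $\ln K=o(N)$.

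## I. Introduction

A natural defense against a dishonest advisor is to consult many honest ones. In a system that averages advice by the multiplicative weight (MW) rule [5], a malicious expert among $K$ honest experts starts with relative weight $1/(K+1)$, and one may expect his influence to fade as $K$ grows. We show that this happens only when $K$ is exponential in the horizon. Before that point, a larger crowd can make the system more vulnerable.

The model comes from [3], [4], where the logarithmic loss was treated. Etesami, Kiyavash, Leon and Poor [1] studied the absolute loss with one honest expert of accuracy $\mu$. They proved that an offline adversary, who fixes his $N$ decisions in advance, improves on always lying by a factor of at most $1+O(\sqrt{\ln N/N})$. For an online adversary, Bayraktar, Poor and Zhang [2] placed the long-run loss per stage between $1-\mu+\frac{\mu(1-\mu)(1-\epsilon)}{2(1+\epsilon)}$ and $1-\mu^2$, where $\epsilon$ is the penalty factor.

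The model with many honest experts is also formulated in [1], where it is studied by simulation. The authors suggest that it is close to a two-expert model, and they ask whether a mean-field approximation can be used. We are not aware of earlier matching bounds for this model.

We analyze the case of equal accuracies. Call the expected loss in excess of $(1-\mu)N$ the *damage*. It is governed by the time $T=(\ln K)/I$, with $I$ defined in (1) below. Up to constant factors and an additive constant, the largest damage is
$$
\sqrt{NT}\,\Big(1-\frac TN\Big)_+^3\quad\text{offline},\qquad\qquad N\Big(1-\frac TN\Big)_+^2\quad\text{online}.
$$
This shows exactly how far the offline guarantee of [1] extends. It survives for polynomially many honest experts, and for $K=N$ it is tight, including the logarithm. It fails for superpolynomial $K$ until $\ln K$ approaches $IN$. When $\ln K$ is a fixed fraction of $IN$, always lying is not even asymptotically optimal.

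The online bounds answer the two approximation questions for the value of the problem. The two-expert loss rate is correct when $N\gg T$, and the mean-field loss rate is correct only for $N\le(1+o(1))T$. For $K=1$ we find that the lower bound of [2] is exact. To give a sense of scale, $\mu=1/2$ and $\epsilon=1/e$ give $T\approx9\ln K$, which is about $125$ stages for a million honest experts.

Our work draws on several earlier ideas. Attacks that make the weights oscillate appear in [2], [6], [7]. Other ways of mixing stochastic and adversarial advice are studied in [8], [9]. The total honest weight is the partition function of a binomial version of Derrida's random energy model [10], [11], and $T$ is its freezing point. The comparison between a log-partition function and the sum of squared weights is known for directed polymers [12], [13]. We also use the standard representation of exponential weights by Gumbel perturbations (see, e.g., [14]). Our contribution is to connect the adversary's control problem to this transition and to solve it on both sides.

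Section II presents the model and the basic estimates. Sections III and IV treat the offline and online adversaries, and Section V concludes. Estimates for binomial distributions are collected in Appendix A.

## II. Problem Formulation

Fix $\mu,\epsilon\in(0,1)$ and write
$$
q=1-\mu,\qquad v=\mu q,\qquad \delta=1-\epsilon,\qquad \eta=\ln(1/\epsilon),\qquad m=1-\delta q .
$$
There are $K$ honest experts and one adversary, each with initial weight $1$. A wrong prediction multiplies an expert's weight by $\epsilon$.

At stage $t=0,\dots,N-1$, let $b_t^i$ indicate a mistake of honest expert $i$. These variables are independent $\mathrm{Ber}(q)$. The adversary knows the binary outcome and chooses $a_t=1$ (a lie) or $a_t=0$ (the truth). The mistake counts are $L_t^i=\sum_{s<t}b_s^i$ and $A_t=\sum_{s<t}a_s$. We write $L_t=L_t^1$ and $M_t=\min_iL_t^i$. With $\sigma(r)=r/(1+r)$, define
$$
Z_t=\sum_{i=1}^K\epsilon^{L_t^i},\qquad w_t^i=\frac{\epsilon^{L_t^i}}{Z_t},\qquad h_t=\sum_{i=1}^Kw_t^ib_t^i,\qquad r_t=\frac{\epsilon^{A_t}}{Z_t},\qquad \rho_t=\sigma(r_t).
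$$
Thus $\rho_t$ is the adversary's relative weight. The system predicts the weighted average of the advice, so its absolute loss is $\ell_t=\rho_ta_t+(1-\rho_t)h_t$.

Let $\mathcal F_t$ be generated by the honest mistakes before stage $t$. Given $\mathcal F_t$, the variable $h_t$ has mean $q$ and variance $vY_t$, where
$$
Y_t=\sum_{i=1}^K(w_t^i)^2 .
$$
In particular, the expected loss without the adversary is $qN$.

**Definition 1.** A policy $\Psi=(a_t)$ is ***online*** if each $a_t$ is $\mathcal F_t$-measurable, and ***offline*** if it is deterministic. Its ***damage*** is
$$
D^\Psi=\mathbb E\sum_{t<N}\ell_t-qN=\mathbb E\sum_{t<N}\rho_t(a_t-q).
$$
The maxima over the two classes are denoted by $D^{\rm on}$ and $D^{\rm off}$.

We often specify a policy through $(A_t)$, which must start at $0$ and have increments in $\{0,1\}$. The *false policy* is $a_t\equiv1$. Since $\mathbb E[\epsilon^t/Z_t]\le\mathbb E\,\epsilon^{t-L_t}=(1-\delta\mu)^t$, its damage satisfies $0\le D^{\rm f}\le1/\delta$.

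The threshold is defined by
$$
q_*=\frac{q\epsilon}m,\qquad I=q_*\ln\frac{q_*}q+(1-q_*)\ln\frac{1-q_*}{\mu}=-\eta q_*-\ln m>0,\qquad T=\frac{\ln K}{I}.\tag{1}
$$
Throughout, $c,C,K_0$ are positive constants that depend only on $\mu$ and $\epsilon$. The values of $c$ and $C$ may change at each occurrence. A subscript $B$ allows dependence on a further parameter $B$.

### A. Preliminary Results

The first lemma says that the adversary gains about $\rho_tY_t$ and pays about $\rho_t^2$ at each stage.

**Lemma 1.** For every $K\ge1$ and every online policy,
$$
\sum_{t<N}\mathbb E[c\rho_tY_t-C\rho_t^2]-C\,\mathbb E r_N\ \le\ D^\Psi\ \le\ \frac CK+\sum_{t<N}\mathbb E[C\rho_tY_t-c\rho_t^2].
$$

*Proof.* Stage $t$ multiplies $Z_t$ by $1-\delta h_t$, and it multiplies the total weight $Z_t(1+r_t)$ by $1-\delta\ell_t$. Put $\psi(x)=-\frac m\delta\ln(1-\delta x)-x$. Telescoping gives, on every sample path,
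$$
\sum_{t<N}(\ell_t-h_t)=\frac m\delta\ln\frac{1+r_0}{1+r_N}+\sum_{t<N}[\psi(h_t)-\psi(\ell_t)].\tag{2}
$$
The left side has mean $D^\Psi$, and $r_0=1/K$. On $[0,1]$ we have $\psi'(x)=\delta(x-q)/(1-\delta x)$ and $c\le\psi''\le C$. Since $\ell_t-h_t=\rho_t(a_t-h_t)$, Taylor's theorem gives, for some $x'\in[0,1]$,
$$
\psi(h_t)-\psi(\ell_t)=\delta\rho_t(h_t-q)f(h_t)-\tfrac12\psi''(x')\rho_t^2(a_t-h_t)^2,\qquad f(x)=\frac{x-a_t}{1-\delta x}.
$$
Now condition on $\mathcal F_t$. The mean of $(h_t-q)f(h_t)$ is $\mathrm{Cov}(h_t,f(h_t))$. It lies in $[\epsilon vY_t,\epsilon^{-2}vY_t]$, because $f'(x)=(1-\delta a_t)/(1-\delta x)^2\in[\epsilon,\epsilon^{-2}]$. The mean of $(a_t-h_t)^2$ lies in $[\min(\mu,q)^2,1]$. Substituting into (2) and using $0\le\ln(1+r)\le r$ finishes the proof. ∎

For sharp constants we use an exact decomposition. Define
$$
H(r)=\mu\sigma(r)+\sum_{j\ge1}\sigma(\epsilon^jr),\qquad G(s)=\sigma(s/\epsilon)-\sigma(s)=\frac{\delta}{1+\epsilon+s+\epsilon/s}.
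$$
Note that $0\le H(r)\le C+(\ln r)_+/\eta$ and $0\le G\le1$.

**Lemma 2.** Let $s_t=\epsilon^{A_{t+1}}/Z_t$ and $R_t=\mu H(s_t)+qH(s_t/\epsilon)-\mathbb E[H(r_{t+1})\mid\mathcal F_t]$. For every $K\ge1$ and every online policy,
$$
D^\Psi=H(1/K)-\mathbb EH(r_N)+\sum_{t<N}\mathbb E[vG(s_t)-R_t],\qquad 0\le R_t\le C(1-Y_t).\tag{3}
$$

*Proof.* We have $H(s/\epsilon)-H(s)=\mu\sigma(s/\epsilon)+q\sigma(s)$. If $a_t=0$ then $r_t=s_t$, and if $a_t=1$ then $r_t=s_t/\epsilon$. In both cases it follows that
$$
\rho_t(a_t-q)+\mu H(s_t)+qH(s_t/\epsilon)-H(r_t)=vG(s_t).
$$
Taking expectations and summing gives the identity in (3).

Next let $f(x)=H(s_t/(1-\delta x))$. Since $r_{t+1}=s_t/(1-\delta h_t)$,
$$
R_t=\mathbb E[(1-h_t)f(0)+h_tf(1)-f(h_t)\mid\mathcal F_t].
$$
The function $f$ is a sum, with coefficients in $[0,1]$, of the terms $u/(u+1-\delta x)$ for $u=\epsilon^js_t$. Each term has second derivative in $[0,2u/(u+\epsilon)^3]$. These bounds have a uniformly bounded sum along any geometric progression of ratio $\epsilon$. Hence $0\le f''\le C$, and
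$$
0\le R_t\le C\,\mathbb E[h_t(1-h_t)\mid\mathcal F_t]=Cv(1-Y_t).\qquad∎
$$

We next describe when the honest weight concentrates on a few experts. Define deterministic levels $k_t$ by
$$
U_t(k)=K\,\mathbb E\min\{1,\epsilon^{L_t-k}\},\qquad k_t=\min\{k\in\mathbb Z:U_t(k)\ge1\}.
$$
Lemma 5 (Appendix A) shows that, for $K\ge K_0$,
$$
k_{t+1}-k_t\in\{0,1\}\ \text{ for all }t,\qquad k_t=q_*t-I(T-t)/\eta+O(1)\ \text{ for }t\le T.\tag{4}
$$
For a sufficiently small constant $c_0>0$, put
$$
\theta_t=\begin{cases}0,&t\le T,\\1-T/t,&t>T,\end{cases}\qquad\qquad
\zeta_t=\begin{cases}T^{-1/2}e^{-c_0(T-t)^2/T},&t\le T,\\ \theta_t+t^{-1/2},&t>T.\end{cases}
$$

**Lemma 3.** Let $K\ge K_0$.

(i) For all $t$, we have $\mathbb E\sum_i(w_t^i)^3\ge c\theta_t$ and $\mathbb EY_t\le C\zeta_t$.

(ii) Let $B\ge2$ and $t\le BT$. For an offline policy put $\kappa_t=\min\{1,\epsilon^{A_t-k_t}\}$. Then
$$
c_B\kappa_t\theta_t\le\mathbb E[\rho_tY_t]\le C_B\kappa_t\zeta_t,\qquad c\kappa_t^2\le\mathbb E\rho_t^2\le C_B\kappa_t^2,\qquad \mathbb Er_t\le C_B\epsilon^{A_t-k_t}.
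$$

*Proof.* Let $X=\epsilon^{L_t^1-k_t}$, $S=\sum_{i\ge2}\epsilon^{L_t^i-k_t}$ and $Q=\max\{1,1/S\}$. The variables $X$ and $S$ are independent. Lemma 6 (Appendix A) gives
$$
K\,\mathbb P(X\ge1)\ge c\theta_t,\qquad K\,\mathbb E\min\{X,1\}^2\le C\zeta_t,\qquad \mathbb E(2+X+S)^{-3}\ge c\tag{5}
$$
for all $t$, and
$$
K\,\mathbb P(X=1)\ge c_B\theta_t,\qquad \mathbb EQ^3\le C_B\tag{6}
$$
for $t\le BT$. Directly from the definitions,
$$
\frac{\mathbf 1\{X\ge1\}}{1+S}\le w_t^1\le Q\min\{X,1\},\qquad \frac{\kappa_t}{1+X+S}\le\rho_t\le\kappa_tQ,\qquad r_t\le\epsilon^{A_t-k_t}Q .
$$
By symmetry and independence,
$$
\mathbb E\sum_i(w_t^i)^3\ge K\,\mathbb P(X\ge1)\,\mathbb E(1+S)^{-3},\qquad \mathbb EY_t\le K\,\mathbb E\min\{X,1\}^2\;\mathbb EQ^2 .
$$
This proves the first claim of (i), and the second for $t\le2T$. For $t>2T$ we have $Y_t\le1\le2\zeta_t$. In the same way,
$$
\kappa_tK\,\mathbb P(X=1)\,\mathbb E(2+S)^{-3}\le\mathbb E[\rho_tY_t]\le\kappa_tK\,\mathbb E\min\{X,1\}^2\;\mathbb EQ^3 .
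$$
Part (ii) now follows from (5), (6) and the pointwise bounds on $\rho_t$ and $r_t$. ∎

Finally, write $n=(N-T)_+$. Comparing sums with integrals, and using $2n/\sqrt N\le1+n^2/N$ and $n/T\le T^{-1/2}+n^3/T^2$, we get
$$
\sum_{t<N}\theta_t\ge\frac{(n-1)_+^2}{2N},\qquad \sum_{t<N}\zeta_t\le C\Big(1+\frac{n^2}N\Big),\qquad \sum_{t<N}\zeta_t^2\le C\Big(\frac1{\sqrt T}+\frac{n^3}{T^2}\Big).\tag{7}
$$

## III. Optimal Offline Damage with Many Honest Experts

An offline adversary cannot observe the best honest record $M_t$. However, this record becomes more predictable as $K$ grows, so he can stay close to it by following a fixed schedule.

**Definition 2.** For $K\ge2$ let $j_t=\min\{j:\mathbb P(L_t\le j)\ge2/K\}$. The ***quantile policy*** is $A_{t+1}=j_t$.

This is a valid policy, because $j_0=0$ and $L_t\le L_{t+1}\le L_t+1$. It depends on neither $N$ nor $\epsilon$.

For an offline policy with $A_{t+1}=x$, the summand $\mathbb E[vG(s_t)-R_t]$ in (3) depends on the policy only through $x$. Call it $\Gamma_t(x)$. By Lemma 2, $|\Gamma_t(x)|\le C$. Writing $F_t(x)=\mathbb E\,\sigma(\epsilon^x/Z_t)$, we have
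$$
\begin{aligned}
\Gamma_t(x)&=v[F_t(x-1)-F_t(x)]-\mu J_t(x)-\sum_{i\ge1}J_t(x+i),\\
J_t(x)&=\mu F_t(x)+qF_t(x-1)-F_{t+1}(x).
\end{aligned}\tag{8}
$$

**Lemma 4.** Let $K\to\infty$ and $t/\ln K\to\infty$, and put $\lambda=\lambda_t=\sqrt{2\ln K/(vt)}$. Then both $\sup_x\Gamma_t(x)$ and $\Gamma_t(j_t)$ equal $(1+o(1))\,v\lambda/(2e^2)$.

*Proof.* Let $\xi$ be independent of the experts, with $e^{\eta\xi}$ standard exponential. For real $x$ and $0\le u\le K$ put
$$
\Lambda(x)=K\,\mathbb P(L_t+\xi\le x),\qquad \Delta(x)=\Lambda(x)-\Lambda(x-1),\qquad \phi(u)=(1-u/K)^K .
$$
Since $\mathbb P(\xi>y)=\exp(-\epsilon^{-y})$, we have $\mathbb E\exp(-Z_t\epsilon^{-x})=\phi(\Lambda(x))$. Replacing $x$ by $x+\xi$ and averaging gives $F_t(x)=\mathbb E\,\phi(\Lambda(x+\xi))$. Passing from $t$ to $t+1$ replaces $\Lambda(x)$ by $\mu\Lambda(x)+q\Lambda(x-1)$. Therefore (8) becomes $\Gamma_t(x)=\mathbb E\,\gamma(x+\xi)$, where
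$$
\begin{aligned}
\gamma(x)&=v[\phi(\Lambda(x-1))-\phi(\Lambda(x))]-\mu\chi(x)-\sum_{i\ge1}\chi(x+i),\\
\chi(x)&=\mu\phi(\Lambda(x))+q\phi(\Lambda(x-1))-\phi\big(\mu\Lambda(x)+q\Lambda(x-1)\big)\ge0 .
\end{aligned}
$$

We claim that, uniformly over real $x$ and $u\in[\Lambda(x-1),\Lambda(x)]$,
$$
\phi(\Lambda(x-1))-\phi(\Lambda(x))=\lambda\,[ue^{-u}+o(1)],\qquad \chi(x)=\frac{v\lambda}2\Delta(x)\,[ue^{-u}+o(1)e^{-u/8}].\tag{9}
$$
The two left sides equal $\Delta(x)|\phi'(u')|$ and $\frac v2\Delta(x)^2\phi''(u'')$, for some $u',u''$ in the same interval as $u$. By passing to subsequences, it suffices to check (9) when $\lambda(x-j_t)\to y\in[-\infty,\infty]$.

- If $y<\infty$, Lemma 7(i) (Appendix A) shows that $u,u',u''$ and $\Delta(x)/\lambda$ all tend to $2e^y$. Both $|\phi'(u)|$ and $\phi''(u)$ tend to $e^{-u}$ locally uniformly, so (9) holds.
- If $y=\infty$, then $u\to\infty$ by Lemma 7(i) and monotonicity. By Lemma 7(ii), eventually $\Delta(x)/\lambda\le Cu$ and $u',u''\ge u/2$. For $K\ge4$, both $|\phi'(z)|$ and $\phi''(z)$ are at most $e^{-z/2}$. Hence $|\phi'(u')|\Delta(x)/\lambda$ and $\phi''(u'')\Delta(x)/\lambda$ are at most $Cue^{-u/4}=o(1)e^{-u/8}$, and (9) holds again.

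Average the second formula in (9) over $u$, and sum it over the points $x+i$ with $i\ge1$. The corresponding intervals tile $[\Lambda(x),K)$, so
$$
\sum_{i\ge1}\chi(x+i)=\frac{v\lambda}2\Big[\int_{\Lambda(x)}^\infty ue^{-u}\,du+o(1)\Big]=\frac{v\lambda}2\big[(1+\Lambda(x))e^{-\Lambda(x)}+o(1)\big].
$$
Also $\chi(x)=O(\lambda^2)$, by (9) and Lemma 7(ii). Since $\lambda\to0$, we obtain, uniformly in $x$,
$$
\gamma(x)=\frac{v\lambda}2\big[(\Lambda(x)-1)e^{-\Lambda(x)}+o(1)\big].
$$
The function $(u-1)e^{-u}$ is bounded on $[0,\infty)$ and attains its maximum $e^{-2}$ at $u=2$. This gives the upper bound on $\sup_x\Gamma_t(x)$. For each fixed real $z$, Lemma 7(i) gives $\Lambda(j_t+z)\to2$. Bounded convergence then gives the value of $\Gamma_t(j_t)$. ∎

**Theorem 1.** If $K\to\infty$ and $\ln K=o(N)$, then
$$
D^{\rm off}=\big(e^{-2}+o(1)\big)\sqrt{2\mu(1-\mu)\,N\ln K},
$$
and the damage of the quantile policy has the same asymptotics.

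*Proof.* Let $t_1=\lceil N^{1/4}(\ln K)^{3/4}\rceil$. The stages $t<t_1$ contribute $O(t_1)=o(\sqrt{N\ln K})$ to (3). Since $t_1/\ln K\to\infty$, Lemma 4 applies uniformly to $t\ge t_1$, and
$$
\sum_{t_1\le t<N}\frac{v\lambda_t}{2e^2}=(1+o(1))\,e^{-2}\sqrt{2vN\ln K}.
$$
As $H\ge0$ and $H(1/K)\le C$, this proves the upper bound.

For the quantile policy it remains to show that $\mathbb EH(r_N)=o(\sqrt{N\ln K})$. We have $r_N\le\epsilon^{j_N-1-M_N}$. By Lemma 7, $qN-j_N\sim\sqrt{2vN\ln K}$, which is positive. Hence
$$
H(r_N)\le C+(M_N-j_N)_+\le C+\min\{(M_N-j_N)_+,\,qN-j_N\}+(L_N-qN)_+ .
$$
The last term has mean at most $\sqrt N$. For fixed $y$, Lemma 7(i) with $\xi=0$ gives $\mathbb P(M_N>j_N+y/\lambda_N)\to\exp(-2e^y)$. Also $1/\lambda_N=o(\sqrt{N\ln K})$. So the minimum, divided by $\sqrt{N\ln K}$, is bounded and tends to $0$ in probability. Its mean therefore tends to $0$. ∎

### A. Beyond Subexponentially Many Experts

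The damage in Theorem 1 increases with $K$. The next theorem shows where this growth ends.

**Theorem 2.** For all $K\ge K_0$ and $N\ge1$,
$$
c\sqrt{NT}\Big(1-\frac TN\Big)_+^3-C\ \le\ D^{\rm off}\ \le\ C\sqrt{NT}\Big(1-\frac TN\Big)_+^3+\frac C{\sqrt T}.
$$

*Proof.* By Theorem 1, there are constants $B\ge2$ and $K_0$ such that $c\sqrt{NT}\le D^{\rm off}\le C\sqrt{NT}$ whenever $K\ge K_0$ and $N\ge BT$. This proves the theorem in that range. Fix this $B$, which depends only on $\mu$ and $\epsilon$, and assume $N\le BT$. The main term is then comparable to $n^3/T^2$.

For any offline policy, Lemma 1, Lemma 3(ii) and (7) give
$$
D^\Psi\le\frac CK+\sum_{t<N}(C\kappa_t\zeta_t-c\kappa_t^2)\le\frac CK+C\sum_{t<N}\zeta_t^2\le C\Big(\frac1{\sqrt T}+\frac{n^3}{T^2}\Big).
$$

For the lower bound we may assume $n\ge2$, since $D^{\rm off}\ge0$. Let $\beta\in(0,1)$ be a small constant. Choose the integer $d\ge1$ so that $\kappa=\epsilon^d$ lies in $(\epsilon\beta n/N,\ \beta n/N]$. With $t_0=\lfloor T\rfloor$, consider
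$$
A_t=\min\{t,\ k_{\max(t,t_0)}+d\}.
$$
We have $d=O(\ln T)$ and, by (4), $k_{t_0}=q_*t_0+O(1)$. Hence $0\le k_{t_0}+d\le t_0$ once $K_0$ is large. By (4), this is a valid offline policy, and $A_t=k_t+d$ for $t\ge t_0$. So $\kappa_t=\kappa$ for $t\ge t_0$, and $\mathbb Er_N\le C$ by Lemma 3(ii).

For $t<t_0$, (4) gives
$$
\kappa_t\le\epsilon^{t-k_t}+\epsilon^{k_{t_0}-k_t}\le C\epsilon^{(1-q_*)t}+C\epsilon^{q_*(t_0-t)},
$$
so $\sum_{t<t_0}\kappa_t^2\le C$. Lemma 1, Lemma 3(ii) and (7) now give
$$
D^\Psi\ge c\kappa\frac{n^2}N-C\kappa^2n-C\ge(c-C\beta)\,\kappa\frac{n^2}N-C,
$$
with constants independent of $\beta$. Fixing $\beta$ small enough yields $D^\Psi\ge c\,n^3/T^2-C$. ∎

**Corollary 1.** Let $K=K(N)\ge K_0$ and $N\to\infty$. Let $\mathcal R$ be the ratio of the expected losses under an optimal offline policy and under the false policy.

(a) $\mathcal R=1+O(\sqrt{\ln N/N})$ if and only if there is a constant $C'$ such that, for every large $N$, either $\ln K\le C'\ln N$ or $\ln K\ge IN-C'N^{5/6}(\ln N)^{1/6}$.

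(b) If $K=N$, then $\mathcal R=1+(e^{-2}+o(1))\sqrt{\frac{2\mu}{1-\mu}\cdot\frac{\ln N}N}$.

(c) If $\ln K/(IN)\to\alpha\in(0,1)$, then $\liminf\mathcal R\ge1+c\sqrt\alpha\,(1-\alpha)^3$.

*Proof.* We have $\mathcal R-1=(D^{\rm off}-D^{\rm f})/(qN+D^{\rm f})$ with $0\le D^{\rm f}\le1/\delta$. Part (b) follows from Theorem 1, and (c) from Theorem 2. By Theorem 2, the bound in (a) holds exactly when $\sqrt T(1-T/N)_+^3=O(\sqrt{\ln N})$. The cases $T\le N/2$ and $T>N/2$ give the two alternatives. ∎

## IV. Optimal Online Damage with Many Honest Experts

An online adversary observes $M_t$, so he can follow the best honest expert directly.

**Definition 3.** For an integer $d\ge0$, the ***shadow policy*** with lag $d$ is $A_{t+1}=\min\{t+1,\ M_t+d\}$.

**Theorem 3.** For all $K\ge K_0$ and $N\ge1$,
$$
cN\Big(1-\frac TN\Big)_+^2-C\ \le\ D^{\rm on}\ \le\ CN\Big(1-\frac TN\Big)_+^2+C .
$$
The lower bound is achieved by a shadow policy whose lag depends only on $\mu$ and $\epsilon$. Moreover, $D^{\rm on}\le Ce^{-c(T-N)^2/T}$ when $N\le T$.

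*Proof.* Lemma 1 and Lemma 3(i) give $D^{\rm on}\le C/K+C\sum_{t<N}\zeta_t$. The first upper bound follows from (7). For $N\le T$, use $1/K=e^{-IT}$ and $(T-t)^2\ge(T-N)^2+(N-t)^2$.

Now consider the shadow policy with $d\ge1$. It satisfies $\min\{t,M_t+d-1\}\le A_t\le M_t+d$. Writing $\bar w_t=\max_iw_t^i=\epsilon^{M_t}/Z_t$, we get
$$
\epsilon^d\bar w_t\le r_t\le\max\{\epsilon^t/Z_t,\ \epsilon^{d-1}\bar w_t\}\le1 .
$$
Consequently,
$$
\rho_tY_t\ge\tfrac12\epsilon^d\sum_i(w_t^i)^3,\qquad \rho_t^2\le\epsilon^{2d-2}Y_t+\epsilon^t/Z_t .
$$
Recall that $\sum_t\mathbb E[\epsilon^t/Z_t]\le C$. By Lemma 1, Lemma 3(i) and (7),
$$
D^\Psi\ge c\epsilon^d\sum_{t<N}\theta_t-C\epsilon^{2d}\sum_{t<N}\zeta_t-C\ge(c\epsilon^d-C\epsilon^{2d})\frac{n^2}N-C,
$$
with constants independent of $d$. A large constant $d$ completes the proof. ∎

**Remark 1.** The mean-field model replaces $h_t$ by its mean $q$. Since $\psi$ is minimized at $q$, identity (2) bounds the damage in that model by $C/K$ at every horizon. By Theorem 3, as $K\to\infty$, the error of this prediction tends to $0$ if $(T-N)/\sqrt T\to\infty$, and to infinity if $(N-T)/\sqrt T\to\infty$. It is linear in $N$ if $\liminf N/T>1$.

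The offline transition is wider than the online one. For $T^{1/2}\ll N-T\ll T^{2/3}$, Theorems 2 and 3 give $D^{\rm off}\to0$ and $D^{\rm on}\to\infty$.

**Remark 2.** Identity (2) holds on every sample path. It therefore also applies to $K'$ colluding adversaries who see all future honest predictions, with $r_t$ equal to their total weight divided by $Z_t$. Since $\psi(\ell_t)\ge\psi(q)$ and $\mathbb E\psi(h_t)-\psi(q)\le C\,\mathbb EY_t$, their damage is at most $C\ln(1+K'/K)+C(1+n^2/N)$. For $K'\le K$, a single shadowing adversary matches this up to a constant factor and an additive constant.

### A. Comparison with the Two-Expert Model

Long after time $T$, one honest expert carries almost all the honest weight at most stages. This gives the exact loss rate.

**Theorem 4.** For all $K\ge1$ and $N\ge1$,
$$
\Big|D^{\rm on}-\frac{\mu(1-\mu)(1-\epsilon)}{2(1+\epsilon)}\,N\Big|\le C\big(1+\sqrt{N\ln K}\big).
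$$

*Proof.* The function $\ln(1-\delta x)+\eta x$ vanishes at $0$ and $1$, and its second derivative is at most $-\delta^2$. So it is at least $\delta^2x(1-x)/2$ on $[0,1]$. Apply this at $x=h_t$ and sum over $t$. Since $Z_N\le K\epsilon^{M_N}$,
$$
\frac{\delta^2v}2\sum_{t<N}\mathbb E(1-Y_t)\le\mathbb E\ln\frac{Z_N}K+\eta qN\le\eta\,(qN-\mathbb EM_N)\le\eta\sqrt{\frac{N\ln K}2}.\tag{10}
$$
The last step is the usual maximal inequality obtained from Hoeffding's lemma [5, Appendix A].

The formula for $G$ gives $wG(s)\le G(ws)\le G(s)/w$ for $0<w\le1$, and hence $|G(ws)-G(s)|\le1-w$. Since $s_t=\bar w_t\,\epsilon^{A_{t+1}-M_t}$ and $\bar w_t\ge Y_t$, (3) and (10) give, for every policy,
$$
D^\Psi=v\sum_{t<N}\mathbb E\,G(\epsilon^{A_{t+1}-M_t})-\mathbb EH(r_N)+O\big(1+\sqrt{N\ln K}\big).
$$
The maximum of $G$ over integer powers of $\epsilon$ is $G(1)=\delta/(2(1+\epsilon))$, which proves the upper bound. The shadow policy with $d=0$ has $A_{t+1}=M_t$ and $r_N\le1/\epsilon$, which proves the lower bound. ∎

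For $K=1$, Theorem 4 shows that the lower bound of [2] is the true rate. For $\ln K=o(N)$, it shows that the loss per stage is asymptotically that of two experts with equal initial weights. This is a rigorous form of the two-expert approximation suggested by the simulations in [1].

## V. Conclusions and Future Directions

With a fixed penalty factor, $K$ honest experts protect the MW rule for about $(\ln K)/I$ stages. After that time the honest weight concentrates on a few experts, and one adversary can profit by staying close to the best of them. A larger crowd makes the best honest record more predictable, which is why it helps an offline adversary.

Our constants are sharp when $K\to\infty$ and $N/T\to\infty$. When $N/T$ tends to a finite limit above $1$, we have determined only the order of the damage, and it would be interesting to find the limiting rates. Unequal honest accuracies and time-varying penalty factors also remain open.

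## Appendix A: Auxiliary Lemmas

Let $p$ and $p^*$ be the mass functions of $L_t\sim\mathrm{Bin}(t,q)$ and $L^*\sim\mathrm{Bin}(t,q_*)$. Both are log-concave. Convolution preserves log-concavity, so $U_t(k)$ and $\mathbb P(L_t\le k)$ are log-concave in $k\in\mathbb Z$.

Put $x_t=q_*t+I(t-T)/\eta$. By (1), $\epsilon^{x_t}=Km^t$. Since $p(j)\epsilon^j=m^tp^*(j)$, we have
$$
U_t(k)=\epsilon^{x_t-k}\,\mathbb E\min\{1,\epsilon^{k-L^*}\},\qquad K\,\mathbb E\min\{1,\epsilon^{L_t-k}\}^2=\epsilon^{x_t-k}\,\mathbb E\,\epsilon^{|L^*-k|}.\tag{11}
$$

**Lemma 5.** Let $K\ge K_0$. For all $t$ we have $1\le U_t(k_t)<1/\epsilon$, $x_t\le k_t<t$, and $k_{t+1}-k_t\in\{0,1\}$. For $t\le T$ we also have $k_t\le x_t+C$.

*Proof.* The first claim follows from $U_t(k)\le U_t(k-1)/\epsilon$. Together with $U_t(t)=K>1/\epsilon$, it gives $k_t<t$. By (11), $1\le\epsilon^{x_t-k_t}$, so $k_t\ge x_t$. The claim on increments follows from $U_t(k-1)\le U_{t+1}(k)\le U_t(k)$.

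Let $t\le T$ and $k=\lceil x_t+(\ln4)/\eta\rceil$. By (11), $U_t(k)\ge4\,\mathbb P(L^*\ge k)$, so it suffices to show that this probability is at least $1/4$. If $t\ge T/2$, then $k\le q_*t+C$, and the central limit theorem applies. If $t<T/2$, then $k\le q_*t-cT$, and Chebyshev's inequality applies. In both cases we use that $T$ is large. ∎

**Lemma 6.** For $K\ge K_0$, the estimates (5) hold for all $t$, and the estimates (6) hold for $t\le BT$.

*Proof.* Write $k=k_t$ and $\tau=k-q_*t$. We will use
$$
\frac{p^*(j+1)}{p^*(j)}=\frac{t-j}{(1-q_*)t}\cdot\frac{q_*t}{j+1}.\tag{12}
$$
For $t>T$, Lemma 5 gives $I(t-T)/\eta\le\tau\le t-T+C$.

*First estimate in (5).* We may assume $t>T$. For $k\le j\le t$, the ratio (12) is at most $1-\tau/t$. Hence
$$
\sum_{j>k}p(j)\epsilon^{j-k}=p(k)\sum_{j>k}\frac{p^*(j)}{p^*(k)}\le p(k)\Big(\frac t\tau-1\Big).
$$
It follows that $1\le U_t(k)\le K\,\mathbb P(L_t\le k)\,t/\tau$. Thus $K\,\mathbb P(X\ge1)\ge\tau/t\ge I\theta_t/\eta$.

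*Second estimate in (5).* Let $W=K\,\mathbb E\min\{X,1\}^2$, and suppose first that $t\le T$. Stirling's formula gives the standard bound
$$
p^*(j)\le C(t+1)^{-1/2}e^{-c(j-q_*t)^2/(t+1)}.
$$
Split the last expectation in (11) according to whether $|L^*-k|\le|\tau|/2$. By Lemma 5, $\epsilon^{x_t-k}\le C$ and $|\tau|=I(T-t)/\eta+O(1)$. So, for small $c_0$,
$$
W\le\frac C{\sqrt{t+1}}\big(e^{-c\tau^2/T}+\epsilon^{|\tau|/2}\big)\le\frac C{\sqrt{t+1}}\,e^{-2c_0(T-t)^2/T}\le C\zeta_t .
$$
In the last step we used $e^{-c_0(T-t)^2/T}\le C/\sqrt T$ when $t<T/2$.

Now let $t>T$, and let $\beta>0$ be a small constant. If $\tau\ge\beta t$, then $\zeta_t\ge c$ and $W\le U_t(k)\le C\zeta_t$. Otherwise, for small $\beta$ and large $K_0$, (12) gives
$$
\Big|\ln\frac{p^*(j+1)}{p^*(j)}\Big|\le C\,\frac{\tau+\sqrt t}t\le\frac\eta2\qquad\text{for }k-1\le j\le k+\sqrt t .
$$
This has two consequences.

- By log-concavity, $p^*(k+i)\le\epsilon^{-|i|/2}p^*(k)$ for all $i$. Hence $\mathbb E\,\epsilon^{|L^*-k|}\le Cp^*(k)$.
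- We have $p^*(k+i)\ge cp^*(k)$ for $0\le i\le t/(\tau+\sqrt t)$. Hence $\mathbb P(L^*\ge k)\ge cp^*(k)\,t/(\tau+\sqrt t)$.

Dividing the two identities in (11) gives $W/U_t(k)\le C(\tau+\sqrt t)/t\le C\zeta_t$. Since $U_t(k)<1/\epsilon$, the estimate follows.

*Third estimate in (5).* Since $e^{-x}\ge1-\min\{x,1\}$, we have $\mathbb Ee^{-X-S}\ge(1-1/(\epsilon K))^K\ge c$. Now use $(2+x)^{-3}\ge ce^{-x}$ for $x\ge0$.

*First estimate in (6).* For $t\le BT$ we have $0<t-k\le t-x_t\le C_B\ln K$. We may assume $t>T$. The log-concave sequence $K\,\mathbb P(L_t\le j)$ is positive and at most $1/\epsilon$ at $j=k$, and it equals $K$ at $j=t$. Hence
$$
\frac{\mathbb P(L_t\le k-1)}{\mathbb P(L_t\le k)}\le(\epsilon K)^{-1/(t-k)}\le e^{-c_B}.
$$
So $\mathbb P(X=1)\ge c_B\,\mathbb P(X\ge1)$, and the first estimate in (5) applies.

*Second estimate in (6).* For $0\le j\le t-k$, log-concavity gives $U_t(k+j)\ge K^{j/(t-k)}\ge e^{c_Bj}$. By Markov's inequality and $e^{-x}\le1-\frac12\min\{x,1\}$,
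$$
\mathbb P(S\le\epsilon^j)\le e\,\mathbb Ee^{-S\epsilon^{-j}}\le e\Big(1-\frac{U_t(k+j)}{2K}\Big)^{K-1}\le\exp\big(1-e^{c_Bj}/4\big).
$$
For $j>t-k$ the probability is zero. Summing these tail bounds gives $\mathbb EQ^3\le C_B$. ∎

**Lemma 7.** Let $K\to\infty$, $t/\ln K\to\infty$ and $\lambda=\sqrt{2\ln K/(vt)}$. Then $qt-j_t\sim\sqrt{2vt\ln K}$. Let $\xi$ be either $0$ or the variable in the proof of Lemma 4, and define $\Lambda$ and $\Delta$ as in that proof.

(i) If $\lambda(x-j_t)\to y\in[-\infty,\infty)$, then $\Lambda(x)\to2e^y$ and $\Delta(x)/\lambda\to2e^y$.

(ii) Eventually, $\Delta(x)\le C\lambda(1+\Lambda(x-1))$ for all real $x$.

*Proof.* The moderate deviation theorem [15, Theorem 3.7.1] gives $\ln\mathbb P(L_t\le qt-z\sqrt{vt})\sim-z^2/2$ whenever $z\to\infty$ and $z=o(\sqrt t)$. Applying it to fixed multiples of $\sqrt{2\ln K}$ yields $qt-j_t\sim\sqrt{2vt\ln K}=vt\lambda$.

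We have $\lambda\to0$ and $1/\lambda=o(t\lambda)$. So, uniformly for $j=j_t+O(1/\lambda)$,
$$
\ln\frac{p(j+1)}{p(j)}=\ln\frac{t-j}{\mu t}-\ln\frac{j+1}{qt}\sim\frac{qt-j}{vt}\sim\lambda .
$$
Let $\lambda'\sim\lambda$ be the value of the left side at $j=j_t$. Then $p(j_t+i)/p(j_t)\to e^y$ when $\lambda i\to y\in\mathbb R$. By log-concavity, this ratio is at most $e^{\lambda'i}$ for every $i\in\mathbb Z$. Dominated convergence gives $\mathbb P(L_t\le j_t)\sim p(j_t)/\lambda$. Since $K\,\mathbb P(L_t<j_t)<2\le K\,\mathbb P(L_t\le j_t)$, it follows that $Kp(j_t)\sim2\lambda$.

For $\xi=0$ we have $\Delta(x)=Kp(\lfloor x\rfloor)$. The same estimates then prove (i), together with
$$
\Lambda(x)+\Delta(x)/\lambda\le Ce^{\lambda'(x-j_t)}\quad\text{for all real }x.\tag{13}
$$
They also give $\Delta(x)\le C\lambda(1+\Lambda(x))$. For $x\le j_t$ this follows from (13). For $x>j_t$ it holds because $p(j)/\mathbb P(L_t\le j)$ is nonincreasing in $j$.

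For the other choice of $\xi$, the values $\Lambda(x)$ and $\Delta(x)$ are the means of the previous functions at $x-\xi$. Since $\mathbb Ee^{\eta|\xi|/2}<\infty$, part (i) follows from (13) by dominated convergence. The inequality $\Delta\le C\lambda(1+\Lambda)$ is preserved by averaging. In both cases, writing $\Lambda(x)=\Lambda(x-1)+\Delta(x)$ and using $\lambda\to0$ gives (ii). ∎
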